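# Optimal Local Order of Shift-and-Invert Methods for Nondegenerate Convex Minimization Over the Numerical Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing a convex function over the joint numerical range of $d\ge 2$ Hermitian matrices leads to an eigenvalue problem with eigenvector nonlinearity. For $d=2$, Lu proposed a shift-and-invert subspace expansion and proved a quadratic error estimate. We determine how far this order can be raised. We work at a nondegenerate solution with a simple eigenvalue, under a regularity condition that admits smooth functions, norms and the maximum. With Rayleigh quotient shifts, the expansion has local order at least $1+\sqrt2$. If each factorization serves $s$ successive block solves, the order is at least $s+\sqrt{s^2+1}$. Under an additional curvature condition on the objective, we prove a lower bound with exactly the same exponent after every step. It applies to all adaptive randomized algorithms that work with one real linear combination of the matrices per step, in $s$ passes. They may use linear solves, exact eigenpairs and unlimited memory, provided their number of vector operations is a small fraction of the matrix size. In particular, no one-pass method in this model attains the cubic order of Rayleigh quotient iteration.

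## 1 Introduction

Let $\mathbf A=(A_1,\dots,A_d)$, $d\ge2$, be a tuple of $n$-by-$n$ Hermitian matrices, and let $F:\mathbb R^d\to\mathbb R$ be convex. We study the problem

$$\min_{x\in\mathbb C^n\setminus\{0\}}F(\rho(x)),\qquad \rho(x)=\Big[\frac{x^HA_1x}{x^Hx},\dots,\frac{x^HA_dx}{x^Hx}\Big]^T. \tag{1}$$

The image of $\rho$ is the joint numerical range $W(\mathbf A)$. For $d=2$, the choice $F(y)=\|y\|_2$ gives the Crawford number, and $F(y)=\max\{y_1,y_2\}$ gives the max-ratio problem of multicast beamforming.

Lu [1] showed for $d=2$ that the minimizers of (1) are the solutions of an eigenvalue problem with eigenvector nonlinearity (NEPv),

$$H_gx=\lambda_{\min}(H_g)\,x,\qquad H_g:=\sum_i g_iA_i,\qquad g\in\partial F(\rho(x)). \tag{2}$$

His experiments suggest that (2) costs about as much as one linear eigenvalue problem. He also showed that a shift-and-invert expansion of the search subspace contains a quadratically accurate vector [1, Thm. 3]. For a linear problem, however, one solve per step yields cubic convergence [2]. We ask how much of this difference is due to the analysis, and how much to the problem.

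To our knowledge, the best orders proved so far are the following. Among methods based on linear solves, the 2D Rayleigh quotient iteration of T. Lu, Su and Bai [3], which applies to the max-ratio problem, is also shown to converge quadratically. Subspace methods for eigenvalue optimization converge superlinearly [4]. For the Crawford number and other one-parameter problems, Kressner, Lu and Vandereycken [5] obtained the order $1+\sqrt2$ by computing an exact eigenvector in every step and retaining all of them. Lower bounds on the order are classical in scalar root finding [6]. The lower bounds for eigenvalue computation in [7, 8] concern matrix-vector products only.

Our contribution is a pair of matching bounds. Suppose that step $k$ works with one matrix $H_g$ in $s_k\ge1$ passes, and define

$$a_0=c_0=1,\qquad a_{k+1}=a_k+s_kc_k,\qquad c_{k+1}=2a_k+(2s_k-1)c_k. \tag{3}$$

Under assumptions (A1) and (A2) below, shift-and-invert expansion reduces a small initial error $\varepsilon$ to $(C\varepsilon)^{a_k}$ in $k$ steps (Theorem 1). Under the additional assumption (A3), and for matrices that are large relative to the number of operations, no algorithm in the model of Section 4.1 achieves a larger exponent in the worst case (Theorem 2). If $s_k\equiv s$, then $a_{k+1}=2sa_k+a_{k-1}$, so the optimal order is

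$$\phi_s=s+\sqrt{s^2+1},$$

whatever the value of $d$. For $s=1$ the exponents are $1,2,5,12,29,\dots$. Thus the quadratic estimate of [1] is sharp for one step, but it can be improved from the second step on.

Section 2 states the assumptions. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 concludes, and Appendix A contains one deferred proof.

**Notation.** We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tuple, $e_i$ for coordinate vectors, and $y_{2:d}=[y_2,\dots,y_d]^T$. The orthogonal projector onto a subspace $\mathcal U$ is $P_{\mathcal U}$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may change from line to line. They depend on $d$, $F$, $y_*$, $g_*$ and on bounds for $\|A_i\|$ and the quantities $L$, $1/\kappa$, $\|\Gamma^{-1}\|$ of Section 2. They never depend on $n$, $\varepsilon$ or the $s_k$. Arithmetic is exact.

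## 2 Nondegenerate solutions and eigenvector derivatives

We make two standing assumptions.

**(A1)** The NEPv (2) has a solution $(x_*,g_*)$, with $\|x_*\|=1$ and $g_*\ne0$, for which $\lambda_*=\lambda_{\min}(H_{g_*})$ is simple. Moreover, $x_*$ is an eigenvector of $H_g$, $g\in\mathbb R^d$, only if $g\in\mathbb Rg_*$.

**(A2)** With $y_*=\rho(x_*)$, there is an $L$ such that
$$\|g-g_*\|\le L\big(\|y-y_*\|+\operatorname{dist}(g,\mathbb Rg_*)\big)\quad\text{whenever } \|y-y_*\|\le 1/L,\ g\in\partial F(y).$$

For $d=2$, the second half of (A1) says that $x_*$ is not a common eigenvector of $A_1$ and $A_2$. Assumption (A2) holds if $\nabla F$ is Lipschitz near $y_*$. It holds for $F(y)=\max_iy_i$, because the entries of every subgradient sum to one. It also holds for any norm if $y_*\neq0$. Indeed, $g^Ty_*\le g_*^Ty_*$ and $g^Ty\ge g_*^Ty$ give $|(g-g_*)^Ty_*|\lesssim\|y-y_*\|$, while $g_*^Ty_*>0$.

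After an orthogonal change of coordinates in $\mathbb R^d$ and a scaling of $F$, we may assume $g_*=e_1$. Let $\kappa>0$ be the gap between the two smallest eigenvalues of $A_1$. If $y=\sum_jm_j\rho(u_j)$ is a convex combination, then

$$F(y)-F(y_*)\ge y_1-\lambda_*\ge\kappa\sum_jm_j\sin^2\angle(u_j,x_*). \tag{4}$$

Hence $x_*$ is the unique minimizer of (1) up to scaling, whether or not $W(\mathbf A)$ is convex.

A lower bound must exclude linear objectives, for which one eigenvector computation solves (1). In Section 4 we therefore also assume that a supporting hyperplane of a sublevel set determines its point of contact.

**(A3)** There is an $L$-Lipschitz map $Y:\mathbb R^{d-1}\times\mathbb R\to\mathbb R^{d-1}$ such that $y_{2:d}=Y(t,\,y_1+t^Ty_{2:d})$ whenever $g=\theta(1,t)\in\partial F(y)$ and $(y,g)$ is sufficiently close to $(y_*,e_1)$.

Suppose $F$ is $C^2$ near $y_*$ and its Hessian is positive definite on $g_*^\perp$. Then (A3) follows from the implicit function theorem, applied to $(\nabla F)_{2:d}=t\,\partial_1F$ and $y_1+t^Ty_{2:d}=\mu$. This covers a positive Crawford number. For the maximum, (A3) holds if all entries of $g_*$ are positive in the original coordinates, since $y$ is then a multiple of $[1,\dots,1]^T$.

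For $t=(t_2,\dots,t_d)$ near zero, let $\lambda(t)$ be the smallest eigenvalue of

$$H(t)=A_1+\sum_{i\ge2}t_iA_i,$$

and let $x(t)$ be its unit eigenvector with $x_*^Hx(t)>0$. Both are analytic in $t$ and in the matrices. Their derivatives are bounded in terms of the norms and the gap. Differentiation gives

$$\partial_i\lambda=x^HA_ix,\qquad (H-\lambda I)\,\partial_ix=-(A_i-\partial_i\lambda\, I)\,x. \tag{5}$$

The vectors $z_i=\partial_ix(0)$ are orthogonal to $x_*$, and

$$\nabla^2\lambda(0)=-2\Gamma,\qquad \Gamma_{ij}=\operatorname{Re}z_i^H(A_1-\lambda_*I)z_j=-\operatorname{Re}z_i^HA_jx_*. \tag{6}$$

By (5) and the second half of (A1), $\Gamma$ is positive definite.

Both of our bounds track the same quantities. For a subspace $\mathcal U$, put $p(t)=p_{\mathcal U}(t)=(I-P_{\mathcal U})x(t)$ and

$$\alpha(t)=\|p(t)\|,\qquad\beta(t)=\alpha(t)+\max_i\|\partial_ip(t)\|,\qquad\delta(t)=\alpha(t)\beta(t). \tag{7}$$

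Without an argument, $\alpha,\beta,\delta$ are evaluated at the parameter of the solution, which is $t=0$ until Section 4.

## 3 Shift-and-invert subspace searching

### 3.1 Accuracy of the nonlinear Rayleigh–Ritz procedure

We use the procedure of [1] in a form suited to all $d$. Given $\mathcal U$, let $\hat y$ minimize $F$ over the convex hull of $\rho(\mathcal U\setminus\{0\})$. By the optimality condition for convex programs, there is a $\hat g\in\partial F(\hat y)$ such that $\hat y$ also minimizes $\hat g^Ty$ over this hull. The procedure returns $\hat g$ and a unit Ritz vector $\hat x\in\mathcal U$ for the smallest Ritz value of $H_{\hat g}$.

The key observation is that the direction of $\hat g$ is more accurate than $\hat x$. The proof uses a duality argument in the manner of Aubin and Nitsche.

**Lemma 1.** *Assume (A1) and (A2). If $\beta$ is sufficiently small, then $\hat y=\rho(\hat x)$ and $\hat g=\theta(1,t)$, where*
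$$\theta\in[\tfrac12,2],\qquad \|t\|\lesssim\alpha\beta,\qquad\sin\angle(\hat x,x_*)\lesssim\alpha .$$

*Proof.* We first localize $\hat g$. Write $\hat y=\sum_jm_j\rho(u_j)$ with $m_j>0$ and unit vectors $u_j\in\mathcal U$. Each $u_j$ is a lowest Ritz vector of $H_{\hat g}$. Testing with $P_{\mathcal U}x_*$ gives $F(\hat y)-F(y_*)\lesssim\alpha$. By (4), $\|\hat y-y_*\|\lesssim\sqrt\alpha$, and some $u_j$ equals $x_*+O(\sqrt\alpha)$ up to a phase.

The residual of this $u_j$ is orthogonal to $P_{\mathcal U}z_i=z_i+O(\beta)$. Hence $z_i^HH_{\hat g}x_*=O(\sqrt\beta)$, and (6) gives $\|\hat g_{2:d}\|\lesssim\sqrt\beta$. By (A2), $\hat g=\theta(1,t)$ tends to $e_1$ as $\beta\to0$. By interlacing, the smallest Ritz value $\hat\lambda$ of $H(t)$ is then simple, so $\hat y=\rho(\hat x)$.

Next put $\nu=\alpha+\beta\|t\|+\|t\|^2$, so that $\operatorname{dist}(x(t),\mathcal U)\lesssim\nu$. The variational principle and the gap give $\hat\lambda-\lambda(t)\lesssim\nu^2$ and, for a suitable phase, $\|\hat x-x(t)\|\lesssim\nu$. By (5), for $i\ge2$,

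$$\hat y_i-\partial_i\lambda(t)=\hat x^H\big(A_i-\partial_i\lambda(t)I\big)\hat x=-2\operatorname{Re}\,\partial_ix(t)^H\big(H(t)-\hat\lambda I\big)\hat x+O(\nu^2).$$

The residual on the right has norm $O(\nu)$ and is orthogonal to $\mathcal U$, while $\operatorname{dist}(\partial_ix(t),\mathcal U)\lesssim\beta+\|t\|$. The expression is therefore $O(\nu(\beta+\|t\|))$. As $\beta\to0$ we obtain

$$(\hat y-y_*)_{2:d}=-2\Gamma t+O(\delta)+o(\|t\|),\qquad(\hat y-y_*)_1=O(\alpha^2+\|t\|^2). \tag{8}$$

Now (A2) gives $|\theta-1|\lesssim\|t\|+\delta$. Insert this and (8) into the monotonicity inequality $(\hat g-e_1)^T(\hat y-y_*)\ge0$. Since $\Gamma$ is positive definite and $\alpha^2\le\delta$, the result is $\|t\|^2\lesssim\delta\|t\|+\delta^2$. Thus $\|t\|\lesssim\delta$, and $\|\hat x-x_*\|\lesssim\nu+\|t\|\lesssim\alpha$. □

### 3.2 Repeated expansion

**Algorithm 1** (Shift-and-invert searching with $s_k$ passes)

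**Input:** a unit vector $x^{(0)}$ and $g^{(0)}\in\mathbb R^d$. For $k=0,1,\dots$:

1. With $x=x^{(k)}$ and $g=g^{(k)}$, factorize $T=H_g-(x^HH_gx)I+xx^H$, and set $\mathcal U=\operatorname{span}\{x\}$.
2. Repeat $s_k$ times: $\mathcal U\leftarrow T^{-1}(\mathcal U+A_1\mathcal U+\dots+A_d\,\mathcal U)$.
3. Obtain $(x^{(k+1)},g^{(k+1)})$ by the nonlinear Rayleigh–Ritz procedure on $\mathcal U$, or on any larger subspace.

The term $xx^H$ keeps $T$ well conditioned. It does not change the preimage in line 2, because $x$ belongs to the space in parentheses. For $d=2$ and $s_k=1$, the subspace is thus the one in [1, eq. (22)], with the Rayleigh quotient as shift.

**Lemma 2.** *Let $g=\theta(1,t)$ with $\theta\in[\frac12,2]$. Suppose $\sin\angle(x,x_*)\le\chi$ and $\|t\|\le h$, where $\chi^2\le h\le\chi$ and $\chi$ is sufficiently small. Then $\|T^{-1}\|\lesssim1$. If $x\in\mathcal U$, one pass of line 2 gives a subspace $\mathcal U^+\supseteq\mathcal U$ with*
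$$\alpha^+\lesssim h\alpha,\qquad\beta^+\lesssim h\beta+\alpha .$$

*Proof.* The first claim follows from $T=\theta(A_1-\lambda_*I)+x_*x_*^H+O(\chi)$. Let $\mathcal R=\mathcal U+\sum_iA_i\mathcal U$. Then $T\mathcal U\subseteq\mathcal R$, and $\operatorname{dist}(v,\mathcal U^+)\lesssim\operatorname{dist}(Tv,\mathcal R)$ for every $v$. The matrix
$$\Delta=H(t)-\big(x^HH(t)x\big)I-(A_1-\lambda_*I)$$
has norm $O(h+\chi^2)=O(h)$. Modulo multiples of $x$, (5) gives
$$Tx_*=\theta\Delta x_*,\qquad Tz_i=\theta\Delta z_i-\theta\big(A_i-\partial_i\lambda(0)I\big)x_*.$$
The matrices on the right map $\mathcal U$ into $\mathcal R$. Subtracting from $x_*$ and $z_i$ their projections onto $\mathcal U$ proves both estimates. □

**Theorem 1** (Order of convergence). *Assume (A1) and (A2). There are $C,\varepsilon_0>0$ such that, if $\sin\angle(x^{(0)},x_*)\le\varepsilon$ and $\|g^{(0)}-g_*\|\le\varepsilon$ with $\varepsilon\le\varepsilon_0$, then Algorithm 1 is well defined and*
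$$\sin\angle(x^{(k)},x_*)\le(C\varepsilon)^{a_k}\qquad\text{for all }k\ge0 .$$
*In particular, its R-order is at least $\phi_s$ when $s_k\equiv s$.*

*Proof.* Consider a step with $s$ passes whose input satisfies the hypotheses of Lemma 2. Initially $\alpha\le\chi$ and $\beta\lesssim1$. Since $h\le\chi$, after $s$ passes we have
$$\alpha\le C_1^s\chi h^s,\qquad\beta\le C_1^s\chi h^{s-1}.$$
In particular $\beta\le C_1\chi$ once $C_1h\le1$. By Lemma 1, the output has $\theta\in[\frac12,2]$ and admits the bounds
$$\chi^+=C_2^s\,\chi h^s,\qquad h^+=C_2^s\,\chi^2h^{2s-1}$$
for some $C_2\ge1$.

Put $\vartheta=2C_2\varepsilon<1$. By (3) and induction, step $k$ admits the bounds $\chi=\vartheta^{a_k}/C_2$ and $h=\vartheta^{c_k}/C_2$. These satisfy $\chi^2\le h\le\chi\le2\varepsilon$, because $1\le a_k\le c_k\le2a_k$. □

If $\nabla F$ is Lipschitz near $y_*$, one may take $g^{(0)}=\nabla F(\rho(x^{(0)}))$, and the second half of (A1) can be dropped. In Lemma 1, $\hat g\to e_1$ then follows from $\hat y\to y_*$. In the last step of its proof, one inserts (8), with $\Gamma\succeq0$, into the cocoercivity inequality $\|\hat g-e_1\|^2\lesssim(\hat g-e_1)^T(\hat y-y_*)$. This gives $\|\hat g-e_1\|\lesssim\delta$. Hence the order $1+\sqrt2$ is attained on every problem covered by [1, Thm. 3].

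## 4 A matching lower bound

### 4.1 Algorithms with frozen matrices

An algorithm knows $F$ and accesses $\mathbf A$ in two ways. A *product step* returns $A_1v,\dots,A_dv$ for a chosen $v\in\mathbb C^n$. A *pass* with a frozen matrix $H=H_g$, $g\in\mathbb R^d\setminus\{0\}$, is a nonempty adaptive sequence of the following operations.

- **(O1)** For a chosen $v$, return $Hv$.
- **(O2)** For chosen $v$ and $M\in\mathbb C^{n\times n}$, return $(H+M)^{-1}v$, or report that $H+M$ is singular.
- **(O3)** For a chosen $j$, return the $j$th smallest eigenvalue of $H$ and its eigenspace.

In step $k=0,\dots,K-1$, the algorithm chooses $g$ and makes $s_k$ passes with $H_g$. Product steps may be made at any time outside a pass. Finally the algorithm outputs a vector $\hat x\neq0$. All choices may depend measurably on a random seed and on all earlier answers.

The *cost* is the number of operations and product steps, where an eigenspace counts as its dimension. Nothing else is charged.

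Algorithm 1 belongs to this class. So do the SCF iteration with any form of extrapolation, subspace methods built from eigenvectors of the matrices $H_g$, and inner Lanczos or LOBPCG iterations on a frozen matrix. The matrix $M$ accommodates arbitrary shifts and the low-rank terms of Newton's method.

**Theorem 2** (Lower bound). *Let $F$ and a real symmetric tuple $\mathbf A^\circ$ of size $n\ge10d$ satisfy (A1)–(A3), with solution $(x^\circ,g^\circ)$. There are $C,\varepsilon_0>0$ such that, for each $0<\varepsilon\le\varepsilon_0$, some probability distribution on real symmetric tuples near $\mathbf A^\circ$ has the following properties.*

*(a) Every tuple in its support satisfies (A1), with $\|x_*-x^\circ\|+\|g_*-g^\circ\|\le C\varepsilon$.*

*(b) Consider any algorithm with pass numbers $s_0,\dots,s_{K-1}$ and cost at most $N\le n/(10d)$. Even if it knows $\mathbf A^\circ$, $x^\circ$, $g^\circ$ and $\varepsilon$, with probability at least $1-e^{-n}$ its output satisfies*
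$$\sin\angle(\hat x,x_*)\ge\big(e^{-Cn^4}\varepsilon\big)^{a_K}.$$

For the smooth functions, norms and maxima of Section 2, (A2) holds with locally uniform constants. Theorem 1 then applies uniformly to the test problems constructed below, started from $(x^\circ,g^\circ)$. For fixed $K$, $N$ and $n$, with $N$ large enough to run Algorithm 1, the best attainable error on them is therefore $\Theta(\varepsilon^{a_K})$ as $\varepsilon\to0$.

The proof reverses Lemmas 1 and 2. No algorithm can locate the optimal parameter more accurately than $\delta$, and a pass at distance $h$ from that parameter gains at most a factor $h$.

### 4.2 The test problems

Normalize $g^\circ=e_1$, take $x^\circ$ real, and write $y^\circ,\lambda^\circ$ for the corresponding point and eigenvalue. The vectors $b_i=(I-x^\circ x^{\circ T})A_i^\circ x^\circ$, $i\ge2$, satisfy $\|\sum\xi_ib_i\|^2\ge\kappa\,\xi^T\Gamma\xi$. Choose a real unit vector $w$ orthogonal to $x^\circ$ and to all $b_i$. Let $\mathcal A_0$ be the affine space of tuples

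$$A_1=A_1^\circ+\varepsilon(wx^{\circ T}+x^\circ w^T)+E_1,\qquad A_i=A_i^\circ+E_i\quad(i\ge2), \tag{9}$$

where the $E_i$ are real symmetric and $E_ix^\circ=0$. The distribution in Theorem 2 is the uniform one on the ball $\mathcal B=\{\|\mathbf E\|_F\le r\}\subset\mathcal A_0$, for a small constant $r$.

Fix a small constant $r_0\le1$. For $\mathbf A\in\mathcal B$ and $\|t\|\le r_0$, the eigenvalue $\lambda(t)$ and the real unit eigenvector $x(t)$ with $x^{\circ T}x(t)>0$ are well defined. Their derivatives are bounded independently of small $r$ and $\varepsilon$, and $\nabla^2\lambda\preceq-\Gamma$.

**Lemma 3.** *Part (a) of Theorem 2 holds on $\mathcal B$. The solution is $x_*=x(t_*)$, where $\|t_*\|\lesssim\varepsilon$ and*
$$\nabla\lambda(t_*)=Y(t_*,\lambda(t_*)). \tag{10}$$
*For the subspace $\operatorname{span}\{x^\circ\}$ we have $\alpha(t_*)\gtrsim\varepsilon$ and $\beta(t_*)\gtrsim1$.*

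*Proof.* Let $y=\sum m_j\rho(u_j)$ minimize $F$ over the convex hull of $W(\mathbf A)$, with multiplier $g$ as in Section 3.1. Since $\rho(x^\circ)=y^\circ$, we have $y_1-\lambda^\circ\le F(y)-F(y^\circ)\le0$. On the other hand,
$$A_1-\lambda^\circ I\succeq\tfrac\kappa2(I-x^\circ x^{\circ T})-\varepsilon I.$$
Thus $\|y-y^\circ\|\lesssim\sqrt\varepsilon$, and some eigenvector $u_j$ of $H_g$ is within $O(\sqrt\varepsilon)$ of $x^\circ$. It follows that $\|\sum_{i\ge2}g_ib_i\|\lesssim\sqrt\varepsilon$. By (A2), $g=\theta(1,t_*)=e_1+O(\sqrt\varepsilon)$. The smallest eigenvalue of $H_g$ is therefore simple, and $y=\rho(x(t_*))$.

Since $x(0)=x^\circ+O(\varepsilon)$,
$$(y-y^\circ)_{2:d}=\nabla\lambda(t_*)-\nabla\lambda(0)+O(\varepsilon),\qquad(y-y^\circ)_1=O(\varepsilon^2+\|t_*\|^2).$$
Monotonicity of $\partial F$ gives $\|t_*\|\lesssim\varepsilon$, and then (A2) gives $\|g-e_1\|\lesssim\varepsilon$. The second half of (A1) persists by continuity, and (10) is (A3).

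Finally, project the eigenvalue equation onto $(x^\circ)^\perp$:
$$\varepsilon w+\sum_{i\ge2}t_ib_i=-\frac{(I-x^\circ x^{\circ T})(H(t)-\lambda(t)I)}{x^{\circ T}x(t)}\;p(t).$$
The left side has norm at least $\varepsilon$, and its partial derivatives are the $b_i$. This proves the last claim. □

### 4.3 What the answers reveal

After adaptive products with a Gaussian matrix, the unexplored block is still Gaussian; this fact underlies [7], and [8] uses a Wishart analogue. It fails for solves and eigenvectors. We show that the failure is confined to a polynomial weight.

Fix the seed of the algorithm. Append a product step with the output $\hat x$, and regard each product step as a pass with $g=e_2$ and one operation (O1). We analyze a modified experiment:

- $\mathbf E$ is a standard Gaussian element of its whole linear space.
- (O3) returns a uniformly chosen distinct eigenvalue and its eigenspace, regardless of $j$.
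- After each pass, all $A_i$ are revealed on the vectors on which $H$ has become known.

A run that violates the cost bound or the pass numbers is stopped and counted as unsuccessful.

The density of the uniform distribution on $\mathcal B$ with respect to this Gaussian is at most $e^{Cn^2\log n}$. For a given tuple, all answers to (O3) agree with the true ones with probability at least $n^{-N}$. Hence, for any target accuracy,

$$\Pr\nolimits_{\rm true}(\text{success})\le e^{Cn^3}\,\Pr\nolimits_{\rm modified}(\text{success and }\mathbf A\in\mathcal B). \tag{11}$$

We maintain real subspaces $\mathcal V\subseteq\mathcal S$, both initially $\operatorname{span}\{x^\circ\}$. Operation (O1) adds the real and imaginary parts of $v$ to $\mathcal S$, (O2) adds those of the solution, and (O3) adds the eigenspace. After each pass we set $\mathcal V=\mathcal S$. Then $\dim\mathcal S\le2N+3$, and the history determines all $A_i|_{\mathcal V}$ as well as $H|_{\mathcal S}$.

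Let $\mathcal A\subseteq\mathcal A_0$ be the affine space of tuples with these restrictions. Let $\gamma_{\mathcal A}$ be the probability measure on $\mathcal A$ with density proportional to $\exp(-\|\mathbf E\|_F^2/2)$.

**Lemma 4.** *At any time in the modified experiment, the conditional law of $\mathbf A$ given the history is almost surely $|q|\,\gamma_{\mathcal A}$, for a polynomial $q$ of degree at most $n^3$. Consequently, for measurable $\mathcal E\subseteq\mathcal A$,*
$$\Pr(\mathcal E\mid\text{history})\le3^{n^3}\gamma_{\mathcal A}(\mathcal E)^{1/2}. \tag{12}$$

*Proof.* We show that each operation preserves this form and raises the degree by at most $n^2$. Revealing products is conditioning on linear functions of $\mathbf A$, which only restricts $q$ to an affine subspace. In (O2), the polynomial $\det(H+M)$ either vanishes identically on $\mathcal A$, in which case the answer carries no information, or is nonzero almost everywhere.

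It remains to treat a nonsingular solve, with answer $\omega=u$, and (O3), with answer $\omega=(\mu,\mathcal Y)$. The equation $(H+M)u=v$, respectively $(H-\mu I)\mathcal Y=0$, defines the updated affine space $\mathcal A_\omega\subseteq\mathcal A$. Call $\omega$ *correct* for a tuple in $\mathcal A_\omega$ if $H+M$ is nonsingular, respectively if $\mathcal Y$ is the whole eigenspace. Incorrectness is an algebraic condition. So if $\omega$ is correct somewhere, it is correct on an open subset of full measure in $\mathcal A_\omega$.

Each tuple has finitely many correct answers, and their number is constant almost everywhere on $\mathcal A$. For (O3), this number is the rank of the polynomial matrix $[\operatorname{tr}H^{i+j}]_{0\le i,j<n}$.

The answers that are correct for some tuple form a semialgebraic set. Every semialgebraic set is a finite disjoint union of smooth manifolds diffeomorphic to open cubes [9, Prop. 2.9.10]. Choose such cells with $\dim\mathcal A_\omega$ constant on each. A cell has dimension at most $n^2$. Over it, the spaces $\mathcal A_\omega$ have a smooth parametrization
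$$\mathbf E=\Phi(\omega,\xi)=\mathbf E^0(\omega)+Q(\omega)\xi,$$
where $\mathbf E^0(\omega)$ is the point of least norm and $Q(\omega)$ is a linear isometry.

The map $\Phi$ is finite-to-one on the open set where $\omega$ is correct, so its domain has dimension at most $\dim\mathcal A$. Cells for which this dimension is smaller have probability zero. On the others, the area formula shows that $(\omega,\xi)$ has density proportional to
$$\big|q(\Phi)\det D\Phi\big|\;e^{-\|\mathbf E^0(\omega)\|_F^2/2}\,e^{-\|\xi\|^2/2}.$$
The columns $\partial_\omega\Phi$ are affine in $\xi$, and the columns $\partial_\xi\Phi$ do not depend on $\xi$. For fixed $\omega$, the determinant is thus a polynomial in $\xi$ of degree at most $n^2$. This completes the induction.

Gaussian hypercontractivity [10, Thm. 5.10] states that $\|q\|_{L^4}\le3^{m/2}\|q\|_{L^2}$ for a polynomial of degree $m$. With Hölder's inequality it gives $\|q\|_{L^2}\le3^m\|q\|_{L^1}$. The Cauchy–Schwarz inequality now yields (12). □

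### 4.4 Progress in one step

Below, $\eta>0$ is sufficiently small and $\|t\|\le r_0$. For $f\in\mathbb R^d$, write $\ell_f(t)=f^T(1,t)$.

**Lemma 5.** *Consider the end of a pass with $H_g$, just before the other matrices are revealed. For all tuples in $\mathcal A\cap\mathcal B$ outside a set of $\gamma_{\mathcal A}$-measure at most $Cn^2\eta$, and for every unit vector $f\perp g$,*
$$\ell_f(t)\,p_{\mathcal V}(t)=M_f(t)\,p_{\mathcal S}(t),\qquad\|M_f(t)\|+\max_i\|\partial_iM_f(t)\|\le C/\eta,$$
*with a smooth matrix function $M_f$.*

*Proof.* Take $\|g\|=1$, let $f_1,\dots,f_{d-1}$ be an orthonormal basis of $g^\perp$, and put $D_j=H_{f_j}$. Then $H(t)=\ell_g(t)H_g+\sum_j\ell_{f_j}(t)D_j$. The history determines the subspaces
$$\mathcal W=\mathcal S\cap\mathcal V^\perp,\qquad\mathcal Z=\Big(\mathcal S+H_g\mathcal S+\sum_jD_j\mathcal V\Big)^\perp .$$
Since $n\ge2d\dim\mathcal S$, we have $\dim\mathcal Z\ge(d-1)\dim\mathcal W$. We may assume $\mathcal W\ne0$.

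Define $G:\mathcal W^{d-1}\to\mathcal Z$ by $G(w_1,\dots,w_{d-1})=P_{\mathcal Z}\sum_jD_jw_j$. Under $\gamma_{\mathcal A}$, its entries in orthonormal bases are independent Gaussians of variance $1/2$. If $\sigma_{\min}(G)<\eta$, some column lies within $\sqrt n\,\eta$ of the span of the others. This has probability at most $Cn^2\eta$.

Applying $P_{\mathcal Z}$ to $(H(t)-\lambda(t)I)x(t)=0$ gives
$$G\big(\ell_{f_j}(t)P_{\mathcal W}x(t)\big)_{j}=-P_{\mathcal Z}\big(H(t)-\lambda(t)I\big)p_{\mathcal S}(t).$$
Multiply by a left inverse of $G$ of norm at most $1/\eta$, and use $p_{\mathcal V}=P_{\mathcal W}x+p_{\mathcal S}$. This proves the claim for each $f_j$, and hence for all $f$ by linearity. □

The next two lemmas concern the beginning of a step, when $\mathcal S=\mathcal V$. The quantities (7) refer to $\mathcal V$, and without an argument they are evaluated at $t_*$.

We first compare two tuples $\mathbf A,\tilde{\mathbf A}\in\mathcal A\cap\mathcal B$. The difference $E(t)=\tilde H(t)-H(t)$ annihilates $\mathcal V$, so $(\tilde H-\lambda I)x=Ep$. Let $R$ be the inverse of $\tilde H-\lambda I$ on $\tilde x^\perp$, extended by zero. Then $x-(\tilde x^Tx)\tilde x=REp$, and projection onto $\mathcal V^\perp$ gives

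$$\tilde p=\frac{I-P_{\mathcal V^\perp}RE}{\tilde x^Tx}\,p=(I+J(t))\,p,\qquad\|J\|+\max_i\|\partial_iJ\|\lesssim r. \tag{13}$$

The implied constant is independent of $r$. In particular, $\tilde\alpha(t)\asymp\alpha(t)$ and $\tilde\beta(t)\asymp\beta(t)$.

**Lemma 6.** *If $r$ is sufficiently small, then for every $\tau$ with $\|\tau\|\le r_0$,*
$$\gamma_{\mathcal A}\{\mathbf A\in\mathcal B:\ \|t_*-\tau\|<\eta\delta\}\lesssim\eta .$$

*Proof.* The functions $\alpha(t)$ and $\beta(t)$ are bounded and Lipschitz. Hence every tuple in the event satisfies $\alpha(\tau)\ge\alpha/2>0$ and $\beta(\tau)\ge\beta/2$. Fix one such tuple as a reference, and denote its values at $\tau$ by $p$, $\alpha_0$, $\beta_0$. Choose $i$ so that $p'=\partial_ip(\tau)$ has norm $\beta_0-\alpha_0$.

On the convex set $\mathcal A\cap\mathcal B$, consider
$$\Psi(\mathbf A)=\partial_i\lambda(\tau)-Y_i(\tau,\lambda(\tau)),$$
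where $Y_i$ is the component of $Y$ belonging to $t_i$. By (10), $|\Psi|\lesssim\|t_*-\tau\|$. By (13), the event is therefore contained in $\{|\Psi|\le C\eta\,\alpha_0\beta_0\}$.

Move the tuple in the fixed direction that changes $H(t)$ at the rate $X_0+(t_i-\tau_i)X_1$, where
$$X_0=\frac{pp'^T+p'p^T}{\alpha_0\beta_0},\qquad X_1=(4+2L)\frac{pp^T}{\alpha_0^2}.$$
This direction is parallel to $\mathcal A$ and has bounded Frobenius norm. At the reference tuple, $\lambda(\tau)$ changes at the rate $p^TX_0p$, of modulus at most $2\alpha_0^2$. The quantity $\partial_i\lambda(\tau)$ changes at the rate
$$2p'^TX_0p+p^TX_1p\ \ge\ \frac{2\alpha_0(\beta_0-\alpha_0)^2}{\beta_0}+(4+2L)\alpha_0^2\ \ge\ 2\alpha_0\beta_0+2L\alpha_0^2 .$$

By (13), at any other tuple of $\mathcal A\cap\mathcal B$ the two rates differ from these by $O(r\alpha_0\beta_0)$. Since $Y$ is $L$-Lipschitz, $\Psi$ increases at a rate of at least $\alpha_0\beta_0$ throughout $\mathcal A\cap\mathcal B$ when $r$ is small. Each line in this direction thus meets the event within an interval of length $O(\eta)$. Fubini's theorem completes the proof. □

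For $d=2$ one more estimate is needed. An algorithm could try to choose $\tau$ so that the derivative of $(t-\tau)^sp(t)$ nearly vanishes at $t_*$. The next lemma limits this cancellation.

**Lemma 7.** *Let $d=2$, $s\ge1$ and $|\tau|\le r_0$. Put*
$$u(t)=s\,p(t)+(t-\tau)p'(t),\qquad h=|t_*-\tau|,\qquad\psi=\|u(t_*)\|+h\alpha .$$
*Then $\gamma_{\mathcal A}\{\mathbf A\in\mathcal B:\ h\psi<\eta^2\alpha\delta\}\lesssim\eta$.*

*Proof.* See Appendix A. □

### 4.5 Proof of Theorem 2

Part (a) is Lemma 3. For part (b), call a step *near* if its vector $g$ is a multiple of $(1,\tau)$ with $\|\tau\|\le r_0$. Apply Lemma 5 after every pass and product step. Apply Lemma 6, and for $d=2$ also Lemma 7, at the beginning of every near step. This gives $O(n)$ exceptional events. By (11) and (12), they contribute at most $e^{Cn^3}\sqrt\eta$ to the true probability of success. Choose $\eta=e^{-C'n^3}$ so that this is at most $e^{-n}$.

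Consider a run with $\mathbf A\in\mathcal B$ in which no exceptional event occurs. Let $\zeta$ denote factors of the form $e^{-Cn^4}$, where $C$ may increase from line to line. Take a step with $s$ passes, together with the product steps up to the next step. A superscript $+$ marks the quantities at its end.

Multiply the identities of Lemma 5. For product steps use $f=e_1$, for which $\ell_f\equiv1$. For any unit vectors $f_1,\dots,f_s\perp g$, the function $\pi=\ell_{f_1}\cdots\ell_{f_s}$ satisfies $\pi p=Mp^+$, where $M$ and its first derivatives are bounded by $(C/\eta)^{N+1}$. Therefore, at $t_*$,

$$\alpha^+\ge\zeta\,|\pi|\,\alpha,\qquad\beta^+\ge\zeta\Big(|\pi|\,\alpha+\max_i\|\partial_i(\pi p)\|\Big). \tag{14}$$

We claim that

$$\alpha^+\ge\zeta\,\alpha\,\delta^s,\qquad\delta^+\ge\zeta\,\alpha^2\delta^{2s-1}. \tag{15}$$

Suppose first that the step is not near. Since $\|t_*\|\le r_0/2$, some unit vector $f\perp g$ has $\ell_f(t_*)\gtrsim1$. With $\pi=\ell_f^s$, (14) gives $\alpha^+\ge\zeta\alpha$ and $\beta^+\ge\zeta\beta$. This implies (15), because $\alpha,\delta\lesssim1$ and $s\le n$.

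In a near step, $h=\|t_*-\tau\|\ge\eta\delta$. For every unit vector $\xi\in\mathbb R^{d-1}$ we have $\xi^T(t-\tau)=\ell_f(t)$, where $f=(-\xi^T\tau,\xi)$ is orthogonal to $g$ and has norm in $[1,2]$. Taking $\xi=(t_*-\tau)/h$ in all $s$ factors gives $\alpha^+\ge\zeta h^s\alpha$. This is the first half of (15). For the second half there are two cases.

- If $d\ge3$, replace one factor by $\xi_\perp^T(t-\tau)$, with a unit vector $\xi_\perp\perp\xi$. At $t_*$, the derivative of $\pi p$ along $\xi_\perp$ is $h^{s-1}p$. Hence $\beta^+\ge\zeta h^{s-1}\alpha$, and $\delta^+\ge\zeta h^{2s-1}\alpha^2$.
- If $d=2$, then (14) gives $\beta^+\ge\zeta h^{s-1}\psi$. By Lemma 7, $\delta^+\ge\zeta h^{2s-2}\alpha\cdot h\psi\ge\zeta h^{2s-2}\alpha^2\delta$.

In both cases (15) follows from $h\ge\eta\delta$.

By Lemma 3, and by (14) with $\pi=1$ for the initial product steps, the first step begins with $\alpha,\delta\ge\zeta\varepsilon$. Now fix one value $\zeta=e^{-Cn^4}\le1$ for which this and (15) hold. Then
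$$\zeta\alpha^+\ge(\zeta\alpha)(\zeta\delta)^s,\qquad\zeta\delta^+\ge(\zeta\alpha)^2(\zeta\delta)^{2s-1}.$$
Induction with (3) gives $\alpha\ge(\zeta^2\varepsilon)^{a_K}$ at the end of the run. The real and imaginary parts of $\hat x$ lie in the final space $\mathcal V$, so $\sin\angle(\hat x,x_*)\ge\alpha$. □

Theorem 2 also bounds the order at a fixed starting accuracy.

**Corollary 1.** *Fix $F$, $\mathbf A^\circ$ and $\varepsilon$ as in Theorem 2. Consider a method with $s$ passes per step whose first $K$ steps have cost at most $N_K=e^{o(K)}$, independently of $n$. For each $K$ there is a problem of size $O(N_K)$, with starting error $O(\varepsilon)$ and with norm and gap bounds independent of $K$, on which the error after $K$ steps is at least $\exp(-\phi_s^{K+o(K)})$ with probability at least $1/2$.*

*Proof.* Pad the normalized tuple to size at least $10dN_K$, using $A_1^\circ\oplus(\lambda^\circ+\kappa)I$ and $A_i^\circ\oplus0$ for $i\ge2$. This preserves (A1)–(A3), with constants independent of the size. Apply Theorem 2, and note that $a_K(Cn^4+\log(1/\varepsilon))=\phi_s^{K+o(K)}$. □

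The size must be allowed to grow with $K$, since $n$ product steps determine the tuple.

## 5 Conclusions

Under (A1)–(A3), the optimal worst-case local order for (1) is $s+\sqrt{s^2+1}$ among methods with one frozen matrix and $s$ passes per step, at subexponential cost. For $s=1$ it is already attained by the expansion of [1] with Rayleigh quotient shifts. Within this model, larger blocks, longer memory, exact eigenvectors and randomization cannot raise it. Nonlinearity thus has a measurable price: a linear problem is solved by one operation (O3), or with order three by one solve per step.

Our results are local, and the factor $e^{-Cn^4}$ is crude. They do not cover multiple eigenvalues or complex coefficient vectors $g$. We also leave open the best order attainable with a single right-hand side per step, for which Corollary 1 gives the upper bound $1+\sqrt2$.

## A Proof of Lemma 7

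By Lemma 6, it suffices to bound the measure of the set $\mathcal C$ of tuples in $\mathcal A\cap\mathcal B$ with $h\ge\eta\delta$ and $h\psi<\eta^2\alpha\delta$.

On $\mathcal C$ we have $\delta>0$ and $\psi<\eta\alpha$. Consequently $h<\eta$ and $h\|p'(t_*)\|\ge(s-\eta)\alpha\ge\alpha/2$. For small $\eta$ this gives $\|p'(t_*)\|\ge\alpha$ and $\alpha/h\le2\beta$. Therefore

$$\|p'(t_*)\|\ge\beta/2,\qquad\psi<2\eta^2\beta\delta,\qquad h\le\psi/\alpha<2\eta^2\beta^2. \tag{16}$$

Take $\mathbf A,\tilde{\mathbf A}\in\mathcal C$. By (13) and (16), $\beta\asymp\beta(\tau)\asymp\tilde\beta(\tau)\asymp\tilde\beta$. Hence both $t_*$ and $\tilde t_*$ lie within $O(\eta^2\beta)$ of $\tau$. Between them,
$$u'(t)=(s+1)p'(t)+(t-\tau)p''(t)=(s+1)\big(p'(t_*)+O(\eta^2\beta)\big).$$
Using (13) with the two tuples interchanged, we have $u=(I+J)\tilde u+(t-\tau)J'\tilde p$, so $\|u(\tilde t_*)\|\lesssim\tilde\psi$. Integrating $u'$ and applying (16) gives
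$$\beta\,|t_*-\tilde t_*|\lesssim\|u(t_*)\|+\|u(\tilde t_*)\|\lesssim\eta^2\beta\,(\delta+\tilde\delta).$$

By (13) and the Lipschitz continuity of $\delta(t)$, we have $\tilde\delta\lesssim\delta+|t_*-\tilde t_*|$. For small $\eta$ we conclude that
$$|t_*-\tilde t_*|\le C\eta^2\delta<\eta\delta .$$
Keep $\tilde{\mathbf A}$ fixed and apply Lemma 6 with $\tilde t_*$ in place of $\tau$. This gives $\gamma_{\mathcal A}(\mathcal C)\lesssim\eta$. □
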